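# Certified On-Line Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation with a learned stationary distribution ratio avoids long products of importance weights. Its guarantees, however, assume that the features are adequate and that the data cover the target policy. We determine how much can be guaranteed without these assumptions, and find that the answer is set by the entropy of the environment. Let $\tau$ bound the mixing time of the target policy, and let $\eta$ be the entropy of the next state given the state and action. We give an on-line algorithm, Cert-COP, whose confidence interval is valid in every such MDP and for arbitrary learned inputs. When the inputs are correct and the ratios are bounded, its width after $T$ steps is $\tilde O(\tau^2(\eta+1/T))$, with only logarithmic dependence on the number of states $S$. For $T\le\sqrt S$ this is optimal up to logarithms, whatever side information is supplied. The ratio cannot be replaced by the value function: even in deterministic MDPs, certifying an exact value function can take nearly $S$ samples.

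## 1. Introduction

Off-policy evaluation (OPE) is used when trying a policy is costly or unsafe, as in medicine, pricing and robotics. Hallak and Mannor (2017) proposed to learn the ratio between the stationary distributions of the target and behavior policies and to reweight the data by it. Their algorithm, COP-TD, aims at the limit that on-policy learning would reach. They bounded its error when the learned ratio is accurate, and noted that accuracy is only assured for small state spaces. In a large problem the user cannot tell whether the bound applies.

In this paper we ask when the data can prove that an off-policy estimate is right. We propose an algorithm called Cert-COP, with the following properties:

1. It reads one trajectory and keeps a few running sums.
2. Its error bar is valid without realizability, completeness, coverage, or mixing of the behavior chain.
3. With correct inputs, the error bar is $\tilde O(\tau^2(\eta+1/T))$. In deterministic environments it vanishes at a cost polynomial in the horizon and in $\log S$.
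4. For $T\le\sqrt S$, no valid procedure improves on this by more than logarithmic factors.

There is therefore a threshold at about one bit of unrecorded randomness per $\tau^2$ steps. Below it, off-policy claims can be certified in exponentially large state spaces. Above it, no useful certificate exists in the worst case until about $\sqrt S$ samples have been seen. The algorithm comes from making the Log-COP-TD heuristic of Hallak and Mannor exact.

## 2. Notations and Background

Consider an MDP with at most $S$ states, finitely many actions, transition probabilities $P(s'|s,a)$ and an unknown reward $r(s,a,s')\in[0,1]$. Reward noise can be included in the next state. We observe $T\ge8$ transitions of a single trajectory under a known behavior policy $\mu$, and evaluate a known target policy $\pi$. The induced chains are $P_\mu$ and $P_\pi$, with stationary distributions $d_\mu$ and $d_\pi$. Put

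$$\rho_t=\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad \rho_d(s)=\frac{d_\pi(s)}{d_\mu(s)}.$$

The *mixing time* of a chain is the least $n$ for which any two rows of its $n$-step matrix are within total variation $1/2$. If the mixing time of $P_\pi$ is at most an integer $\tau$, then

$$|P_\pi^nf(s)-d_\pi(f)|\le2^{-\lfloor n/\tau\rfloor}\qquad\text{for } 0\le f\le 1. \tag{1}$$

We write $t_\mu$ for the mixing time of $P_\mu$.

For a function $h(s,a,s')$, let $\bar h(s)=\mathbb E_\pi[h\mid s]$ and $J(h)=d_\pi(\bar h)$. The average reward is $J=J(r)$. By (1), the differential action value $Q^\pi$ has span at most $1+2\tau\le 3\tau$. For features $\phi(s)\in[-1,1]^k$ and a discount $\gamma$, the on-policy TD fixed point solves $A\theta^*=b$, where

$$A=J\big(\phi(s)(\phi(s)-\gamma\phi(s'))^\top\big),\qquad b=J\big(r\,\phi(s)\big).$$

The *entropy of the environment* is

$$\eta=\mathbb E_\mu\Big[\log\frac1{P(s'|s,a)}\Big],$$

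where $\mathbb E_\mu$ refers to a stationary behavior transition. It is zero for deterministic dynamics. Randomness that is recorded and has a known law, such as a die roll, can be appended to the action. This leaves $\rho_t$ unchanged and removes its contribution to $\eta$.

A *label* is a known function $\ell_t=\ell(s_t,a_t,s_{t+1})$ such that $(\ell_t,s_{t+1})$ determines $(s_t,a_t)$ among transitions of positive probability. We need not know how to recover $(s_t,a_t)$. The choice $\ell_t=(s_t,a_t)$ works in every MDP. If each action moves the states injectively, $\ell_t=a_t$ works.

The validity of our error bar uses two assumptions:

1. The problem is proper: $\pi(a|s)>0$ implies $\mu(a|s)>0$.
2. A bound $\tau$ on the mixing time of $P_\pi$ is known.

The first concerns only the known policies. A horizon bound like the second is needed even on-policy, and it holds with $\tau=\lceil1/(1-\gamma)\rceil$ if the process restarts with probability $1-\gamma$ at each step. Throughout, $c$ denotes a positive universal constant that may change between occurrences.

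## 3. Previous Work

Guarantees for OPE in large state spaces fall into two families. The first uses products of importance weights (Precup et al., 2001; Thomas et al., 2015; Hu and Wager, 2023). These methods need no model assumptions, but their cost is exponential in the horizon.

The second family learns a ratio or a value function. COP-TD was followed by discounted and minimax variants (Gelada and Bellemare, 2019; Liu et al., 2018; Nachum et al., 2019). Recently, van der Laan and Kallus (2026) showed that realizability of the ratio suffices without completeness. Confidence intervals in this family (Dai et al., 2020; Feng et al., 2020; Jiang and Huang, 2020; Li and Jiang, 2026) avoid long products, but rely on a function class that contains or approximates the truth. To our knowledge, Cert-COP is the first interval to combine the validity of the first family with a cost polynomial in $\tau$ and $\log S$.

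Several of our ingredients come from elsewhere:

- Checking a stationary distribution by guessing the reversed process is Kelly's lemma (Kelly, 1979). Backward policies appear in Morimura et al. (2010) and in GFlowNets (Bengio et al., 2023).
- Lemma 2 is a form of the integral fluctuation theorem (Crooks, 1999; Seifert, 2005) and of entropy compression (Achlioptas and Iliopoulos, 2016). Lemma 3 resembles thermodynamic speed limits (Shiraishi et al., 2018).
- Statistical verification of untrusted advice was studied by Chiesa and Gur (2018) and Goldwasser et al. (2021).
- Our lower bounds hide structure behind random state names, as do Foster et al. (2022) and Jia et al. (2024).

Our contribution is the certificate for an unknown MDP and the matching characterization by $\tau^2\eta$.

## 4. Motivation

Take many chains of length $n$, with both ends of each attached to a common hub. The behavior policy walks randomly, and the target policy always moves right. About once every $n^2/\log^2S$ steps, the behavior policy jumps to a random chain, and the environment chooses the half in which it lands.

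In one world this choice is a fair coin and all rewards are zero. Then $\rho_d\equiv1$ and $J=0$.

In another world each chain has a secret half in which jumps never land, and the middle of that half is rewarded. A random walk almost never travels that far between jumps, so the data contain no reward. The target policy crosses the entire chain in $n$ steps, so $J$ is a positive constant.

Until some chain is drawn twice, the two worlds produce the same data. In both, the guesses $\rho_d\equiv1$ and $Q^\pi\equiv0$ appear perfect. A very small amount of apparent randomness has concealed a complete failure of coverage.

The learner's own randomness is different, because its probabilities are known. A finite state cannot store the action history forever, so information must be erased as fast as the actions create it. This fixes how well the past can be predicted from the present. A predictor that reaches this limit proves that the state holds no further information about the past.

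## 5. Cert-COP

A *certificate* consists of a weight function $w(s)\ge0$ and two backward policies $\overleftarrow\mu(\ell|s')$ and $\overleftarrow\pi(\ell|s')$. These are distributions over labels, with $\overleftarrow\pi=0$ wherever $\overleftarrow\mu=0$. They guess how $s'$ was entered under each policy. Each transition receives a forward weight and a backward weight:

$$x_t=w(s_t)\,\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad y_t=w(s_{t+1})\,\frac{\overleftarrow\pi(\ell_t|s_{t+1})}{\overleftarrow\mu(\ell_t|s_{t+1})},$$

with $0/0=0$. Let $B$ bound all possible values of $w$, $x_t$ and $y_t$. This is a property of the certificate and the policies, and says nothing about the true ratio.

The *exact certificate* has $w=\rho_d$ and uses the true backward policies:

$$\overleftarrow\mu^*(\ell|s')=\frac{d_\mu(s)\mu(a|s)P(s'|s,a)}{d_\mu(s')},$$

and likewise for $\pi$. Here $(s,a)$ is determined by $(\ell,s')$, and impossible labels get probability zero. Where $d_\pi(s')=0$, set $w=0$ and $\overleftarrow\pi^*=\overleftarrow\mu^*$. Where $d_\mu(s')=0$, choose $\overleftarrow\mu^*$ arbitrarily.

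**Lemma 1.** *For the exact certificate, every transition with $d_\mu(s_t)>0$ satisfies*

$$x_t=y_t,\qquad \log\frac{\mu(a_t|s_t)}{\overleftarrow\mu^*(\ell_t|s_{t+1})}=\log\frac1{P(s_{t+1}|s_t,a_t)}+\log\frac{d_\mu(s_{t+1})}{d_\mu(s_t)}.$$

Both identities follow by substitution. They suggest measuring an arbitrary certificate by

$$D=\sum_{t<T}\big(\sqrt{x_t}-\sqrt{y_t}\big)^2,\qquad G=\sum_{t<T}\log\frac{\mu(a_t|s_t)}{\overleftarrow\mu(\ell_t|s_{t+1})}.$$

The quantity $G$ is the excess length of the backward description of the trajectory over the description of its actions. The next lemma lets us treat the trajectory as if $\overleftarrow\mu$ had generated it backward, at a price of $G+\log S$.

**Lemma 2.** *Let $\Phi\ge0$ satisfy $\sum_\ell\overleftarrow\mu(\ell|s')\Phi(\ell,s')\le1$ for all $s'$. In every MDP and for every initial distribution,*

$$\mathbb E\Big[e^{-G}\prod_{t<T}\Phi(\ell_t,s_{t+1})\Big]\le S.$$

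For a state function $F$, write $\nu(F)=\sum_{t<T}w(s_t)F(s_t)$. For $\lambda\ge1$, put

$$R=\sqrt D+7\sqrt{B(G^++\lambda)},\qquad G^+=\max(G,0).$$

The observable number $R$ bounds how far one target step can move the weighted data.

**Lemma 3.** *Fix $F(s)\in[0,1]$ and $h(s,a,s')\in[0,1]$, and let $h_t=h(s_t,a_t,s_{t+1})$. Each of the following holds with probability at least $1-4TSe^{-\lambda}$:*

$$\Big|\sqrt{\nu(P_\pi F)}-\sqrt{\nu(F)}\Big|\le R,\qquad \Big|\sqrt{\textstyle\sum_t x_th_t}-\sqrt{\nu(\bar h)}\Big|\le R.$$

Iterating the first inequality until the target chain mixes leads to the following algorithm.

> **Algorithm 1: Cert-COP.** Input: a certificate, $B$, $\tau$, $S$, and a level $\alpha$.
>
> 1. Init: $W=X=D=G=0$.
> 2. For $t=0,\dots,T-1$:
>    - Observe $s_t,a_t,s_{t+1},h_t$ and compute $x_t,y_t$.
>    - *Update the estimate:* $W\leftarrow W+w(s_t)$ and $X\leftarrow X+x_th_t$.
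>    - *Update the ratio's error:* $D\leftarrow D+(\sqrt{x_t}-\sqrt{y_t})^2$.
>    - *Update the excess length:* $G\leftarrow G+\log\mu(a_t|s_t)-\log\overleftarrow\mu(\ell_t|s_{t+1})$.
> 3. Set $H=\tau\lceil\log_2T\rceil$ and $\lambda=\log(12HTS/\alpha)$.
> 4. Return $\hat J(h)=X/W$ and $\varepsilon=4HR/\sqrt W$.

If $W=0$ or $G=\infty$, the algorithm makes no claim.

The user may also supply a claimed gain $j\in[0,1]$ and a claimed action value $Q$ of span at most $3\tau$. Their TD error is

$$\delta(s,a,s')=r(s,a,s')-j+\sum_{a'}\pi(a'|s')Q(s',a')-Q(s,a).$$

**Theorem 1.** *Under Assumptions 1 and 2, fix any certificate, any $h\in[0,1]$ and any such $(j,Q)$. For every initial distribution, with probability at least $1-\alpha$,*

$$\Big|\sqrt{J(h)}-\sqrt{\hat J(h)}\Big|\le\varepsilon, \tag{2}$$

$$|J-j|\le\Big(\sqrt{\hat J(|\delta|)}+\varepsilon\Big)^2. \tag{3}$$

The function $h$ only has to be observed along the trajectory. In particular, a fixed event that never occurs in the data has target probability at most $\varepsilon^2$. This is the conclusion usually drawn from a coverage assumption. Replacing $\alpha$ by $\alpha/(T(T+1))$ makes the bounds hold at all times simultaneously.

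The next theorem bounds the width. Define the approximation errors of a certificate by

$$e_1=\mathbb E_\mu\big(\sqrt x-\sqrt y\big)^2,\qquad e_2=\mathbb E_\mu\log\big(\overleftarrow\mu^*/\overleftarrow\mu\big).$$

Scaling $w$ and $B$ together does not change the output, so we normalize $\mathbb E_\mu w=1$.

**Theorem 2.** *Let $s_0\sim d_\mu$ and $T\ge cBt_\mu$. With probability at least $0.9$,*

$$\varepsilon^2\le cH^2\Big(e_1+B\big(e_2+\eta+\lambda/T\big)\Big).$$

*For the exact certificate and $(j,Q)=(J,Q^\pi)$, with probability at least $0.9$ the right side of (3) is at most $cBH^2(\eta+\lambda/T)$.*

We can now bound the distance to the on-policy fixed point by observable quantities. Let $\hat A,\hat b$ be obtained by replacing $J$ with $\hat J$ in $A,b$, and let $\hat\theta=\hat A^{-1}\hat b$.

**Corollary 1.** *Run Cert-COP at level $\alpha/(2k^2+2k)$, and put $u=12k\varepsilon\|\hat A^{-1}\|_\infty$. With probability at least $1-\alpha$, if $\varepsilon\le1$ and $u\le1/2$, then*

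$$\|\theta^*-\hat\theta\|_\infty\le2u\big(1+\|\hat\theta\|_\infty\big).$$

The certificate and the policy may also be selected using the same data.

**Corollary 2.** *Take $M$ pairs of a policy $\pi_i$ and a certificate, with each policy satisfying Assumptions 1 and 2. Run Cert-COP on each at level $\alpha/M$, and let $\hat\imath$ maximize $L_i=\big(\sqrt{\hat J_i}-\varepsilon_i\big)_+^2$. With probability at least $1-\alpha$,*

$$J^{\pi_{\hat\imath}}\ \ge\ L_{\hat\imath}\ \ge\ \max_i\big(J^{\pi_i}-4\varepsilon_i\big).$$

The reported value is thus safe even if every candidate certificate is wrong. One accurate certificate is enough to compete with its policy, and $M$ enters only through $\log M$.

The cost of the method is that it needs backward policies as well as a ratio. In general these are models of the predecessor state. For invertible dynamics they are just classifiers of the previous action, and no state is ever predicted. If $\mu$ is also state independent, then $\overleftarrow\mu=\mu$ gives $G=0$.

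### 5.1 Relation to Log-COP-TD

When the ratios are positive, the first identity in Lemma 1 reads

$$\log\rho_d(s_{t+1})=\log\rho_d(s_t)+\log\rho_t-\log\frac{\overleftarrow\pi^*(\ell_t|s_{t+1})}{\overleftarrow\mu^*(\ell_t|s_{t+1})}.$$

The one-step approximation behind Log-COP-TD omits the last term. Its error at $s_{t+1}$ is exactly $\mathrm{KL}(\overleftarrow\mu^*\|\overleftarrow\pi^*)$ at that state. With the term restored, the equation holds on every transition and needs no artificial discount. Consequently $D$ and $G$ are ordinary sample losses, with no critic or double sampling.

## 6. The Limits of Certification

We now show that the entropy term is necessary, identify when it disappears, and compare the ratio with the value function. In this section all trajectories start from $d_\mu$. An interval procedure is *valid* on a class of MDPs if it contains $J$ with probability at least $0.9$ in each of them.

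### 6.1 The Entropy Floor

**Theorem 3.** *There are universal $c_0,c_1>0$ with the following property. Let $c_0\log^2S\le\tau\le\sqrt S$, $T\le\sqrt S$ and $\eta_0\ge0$. There are policies with $\rho_t\le3$, and an MDP $M_0$ with $\rho_d\equiv1$ and $\eta\le\eta_0$, in the class of MDPs with at most $S$ states, target mixing time at most $\tau$, and $t_\mu\le\tau^2$. On $M_0$, every procedure valid on this class returns, with probability at least $1/2$, an interval of length at least*

$$c_1\min\Big\{1,\ \tau^2\Big(\frac{\eta_0}{\log^2S}+\frac1T\Big)\Big\}.$$

The procedure may depend on $M_0$ arbitrarily. Hence no untrusted advice avoids the bound, even a complete and correct model.

When $t_\mu\le\tau^2$, the burn-in in Theorem 2 holds whenever its bound is nontrivial. Consider therefore problems with $B=O(1)$, $t_\mu\le\tau^2$ and entropy at most $\eta$, in the range of Theorem 3. The best width that can be certified on all of them is

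$$\tilde\Theta\big(\min\{1,\ \tau^2(\eta+1/T)\}\big).$$

### 6.2 Using Repeated States

Beyond $\sqrt S$ samples, states repeat and the floor can be removed. We correlate the COP-TD errors of different arrivals at the same state. The statistic is the kernel loss of Liu et al. (2018) with a diagonal kernel, analyzed as in identity testing (Acharya et al., 2015).

**Theorem 4.** *Suppose $t_\mu$ is known. Fix $w$ with $0\le w,\rho w\le B$, a distribution $p\ge1/(2S)$ on the states, and $n\ge\sqrt S$. There is a statistic $\hat\chi$, using $O(nt_\mu\log(2n))$ steps in expectation, such that with probability at least $0.9$,*

$$\big\|wd_\mu-(\mathbb E_\mu w)\,d_\pi\big\|_1\le2\tau\sqrt{\hat\chi}.$$

*If $w=\rho_d$ and $d_\mu\le Kp$, then on the same event $\hat\chi\le cKB^2\sqrt S/n$.*

Here $p$ is an untrusted guess of $d_\mu$, and a choice with $K=2$ always exists. So the range $T\le\sqrt S$ in Theorem 3 has the correct power of $S$.

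### 6.3 Certification Hardness

Hallak and Mannor asked how approximating $\rho_d$ compares with approximating the value function. For certification the two are exponentially far apart.

**Theorem 5.** *For all large $S$ there are policies with $\rho_t\le2$ and a family of deterministic MDPs with at most $S$ states, zero rewards, $\rho_d\le4$, and both mixing times $O(\log^2S)$, with the following property. Let $T\le cS/\log^2S$, and let a procedure be valid on all deterministic MDPs with these bounds on size and mixing times. On some member of the family, it returns an interval of length at least $1/4$ with probability at least $1/2$.*

Every member has $Q^\pi\equiv0$, so supplying the exact value function does not help. With the exact certificate of Section 5, Cert-COP reaches any constant accuracy on this family in $\mathrm{polylog}(S)$ steps.

## 7. Conclusion

A stationary distribution ratio, together with two backward policies, can be checked on-line against the data it reweights. The resulting error bar does not depend on the features being right or on the target being covered. Before states repeat, the best certifiable accuracy is the squared horizon times the environment's entropy, up to sampling error and logarithms.

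The positive result is informative for environments that are nearly deterministic or whose randomness is recorded. Theorem 3 shows that this restriction is inherent in the worst case. We have not closed the logarithmic gaps or tested how well certificates can be learned in practice.

## References

- Acharya, Daskalakis, Kamath. Optimal testing for properties of distributions. NeurIPS, 2015.
- Achlioptas, Iliopoulos. Random walks that find perfect objects and the Lovász local lemma. JACM, 2016.
- Bengio, Lahlou, Deleu, Hu, Tiwari, Bengio. GFlowNet foundations. JMLR, 2023.
- Chiesa, Gur. Proofs of proximity for distribution testing. ITCS, 2018.
- Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. Phys. Rev. E, 1999.
- Dai, Nachum, Chow, Li, Szepesvári, Schuurmans. CoinDICE: Off-policy confidence interval estimation. NeurIPS, 2020.
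- Feng, Ren, Tang, Liu. Accountable off-policy evaluation with kernel Bellman statistics. ICML, 2020.
- Foster, Krishnamurthy, Simchi-Levi, Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- Gelada, Bellemare. Off-policy deep reinforcement learning by bootstrapping the covariate shift. AAAI, 2019.
- Goldwasser, Rothblum, Shafer, Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.
- Hallak, Mannor. Consistent on-line off-policy evaluation. ICML, 2017.
- Hu, Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Ann. Statist., 2023.
- Jia, Rakhlin, Sekhari, Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- Jiang, Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS, 2020.
- Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.
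- Levin, Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- Li, Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
- Liu, Li, Tang, Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. NeurIPS, 2018.
- Morimura, Uchibe, Yoshimoto, Peters, Doya. Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. Neural Computation, 2010.
- Nachum, Chow, Dai, Li. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. NeurIPS, 2019.
- Precup, Sutton, Dasgupta. Off-policy temporal-difference learning with function approximation. ICML, 2001.
- Seifert. Entropy production along a stochastic trajectory and an integral fluctuation theorem. Phys. Rev. Lett., 2005.
- Shiraishi, Funo, Saito. Speed limit for classical stochastic processes. Phys. Rev. Lett., 2018.
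- Thomas, Theocharous, Ghavamzadeh. High-confidence off-policy evaluation. AAAI, 2015.
- van der Laan, Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

## 8. Appendix

| Symbol | Meaning |
|---|---|
| $S$, $T$ | Bound on the number of states; trajectory length |
| $\tau$, $t_\mu$ | Target mixing bound; behavior mixing time |
| $\eta$ | Entropy of the next state given the state and action |
| $w,\overleftarrow\mu,\overleftarrow\pi$ | Certificate |
| $x_t$, $y_t$, $B$ | Forward weight, backward weight, and their bound |
| $D$, $G$ | Ratio error and excess description length |
| $\nu$, $W$ | Weighted empirical measure and its total mass |
| $R$, $\varepsilon$ | One-step and final error bars |

### 8.1 Proof of Lemma 2

Define the nonnegative matrix

$$K(s,s')=\sum_{a:\,\mu(a|s)>0}P(s'|s,a)\,\overleftarrow\mu(\ell|s')\,\Phi(\ell,s'),\qquad \ell=\ell(s,a,s').$$

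The factors $\mu(a_t|s_t)$ in the probability of a trajectory cancel against $e^{-G}$. The expectation therefore equals $\zeta^\top K^T\mathbf 1$, where $\zeta$ is the initial distribution and $K^T$ is the $T$-th power.

For fixed $s'$, distinct pairs $(s,a)$ with nonzero contributions have distinct labels. Since $P\le1$,

$$\sum_sK(s,s')\le\sum_\ell\overleftarrow\mu(\ell|s')\Phi(\ell,s')\le1.$$

Hence $\zeta^\top K^T\mathbf 1\le\mathbf 1^\top K^T\mathbf 1\le S$. ∎

### 8.2 Proof of Lemma 3

We use two elementary facts. First, if $Z\in[0,1]$ has mean $m$ and $|\theta|\le1$, then

$$\mathbb Ee^{\theta Z}\le1+(e^\theta-1)m\le e^{(\theta+\theta^2)m}. \tag{4}$$

Second, let $\Theta=\{\pm1/i:1\le i\le T\}$. If $U\ge0$, $0\le V\le T$ and $\Lambda\ge1$, then

$$\theta U-(\theta+\theta^2)V\le\Lambda\ \text{ for all }\theta\in\Theta\quad\Longrightarrow\quad|\sqrt U-\sqrt V|\le3\sqrt\Lambda. \tag{5}$$

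Indeed, the hypothesis gives $|U-V|\le V/i+i\Lambda$. If $V\le\Lambda$, take $i=1$ and use $|\sqrt U-\sqrt V|\le\sqrt{|U-V|}$. Otherwise take $i=\lfloor\sqrt{V/\Lambda}\rfloor$, which gives $|U-V|\le3\sqrt{V\Lambda}$, and divide by $\sqrt U+\sqrt V$.

**Forward comparison.** By Assumption 1, the conditional mean of $x_th_t$ given the trajectory up to $s_t$ is $w(s_t)\bar h(s_t)$. Put $U=\sum_tx_th_t/B$ and $V=\nu(\bar h)/B$. Applying (4) at each step gives $\mathbb E e^{\theta U-(\theta+\theta^2)V}\le1$. By Markov's inequality, a union bound over $\Theta$, and (5),

$$\Big|\sqrt{\textstyle\sum_tx_th_t}-\sqrt{\nu(\bar h)}\Big|\le3\sqrt{B\lambda} \tag{6}$$

except with probability $2Te^{-\lambda}$. This proves the second claim.

**Backward comparison.** Write $y(\ell,s')$ for the backward weight. By construction, $\sum_\ell\overleftarrow\mu(\ell|s')y(\ell,s')=w(s')$. By (4), the function

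$$\Phi(\ell,s')=\exp\Big(\big[\theta\,y(\ell,s')-(\theta+\theta^2)w(s')\big]F(s')/B\Big)$$

satisfies the hypothesis of Lemma 2. Put $U=\sum_ty_tF(s_{t+1})/B$ and $V=\sum_tw(s_{t+1})F(s_{t+1})/B$. Markov's inequality gives

$$\Pr\big(\theta U-(\theta+\theta^2)V>G+\lambda\big)\le Se^{-\lambda}.$$

The implication (5) is deterministic, so we may apply it with $\Lambda=G^++\lambda$. Except with probability $2TSe^{-\lambda}$,

$$\Big|\sqrt{\textstyle\sum_ty_tF(s_{t+1})}-\sqrt{\textstyle\sum_tw(s_{t+1})F(s_{t+1})}\Big|\le3\sqrt{B(G^++\lambda)}. \tag{7}$$

**Combining the comparisons.** Consider the square roots of

$$\nu(P_\pi F),\quad \sum_tx_tF(s_{t+1}),\quad \sum_ty_tF(s_{t+1}),\quad \sum_tw(s_{t+1})F(s_{t+1}),\quad \nu(F).$$

The first gap is bounded by (6) with $h=F(s')$. The second is at most $\sqrt D$, by the Euclidean triangle inequality and $F\le1$. The third is bounded by (7). The fourth is at most $\sqrt B$, because the last two sums differ by at most $B$. The total is at most $R$. ∎

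### 8.3 Proof of Theorem 1

We apply Lemma 3 at most $2H+\tau+2\le3H$ times, always to functions that do not depend on the data. By the choice of $\lambda$, all these applications hold together with probability at least $1-\alpha$.

Let $0\le f\le1$. Apply Lemma 3 to $f,P_\pi f,\dots,P_\pi^{H-1}f$. By (1), $|\nu(P_\pi^Hf)-Wd_\pi(f)|\le W/T\le B\le R^2$. Therefore

$$\Big|\sqrt{Wd_\pi(f)}-\sqrt{\nu(f)}\Big|\le(H+1)R. \tag{8}$$

Take $f=\bar h$ and use the second claim of Lemma 3. This bounds the left side of (2) by $(H+2)R/\sqrt W\le\varepsilon$.

For (3), put $v(s)=\sum_a\pi(a|s)Q(s,a)$ and $g=|\delta|/(4\tau)\in[0,1]$. We have $\bar\delta=\bar r-j+P_\pi v-v$, so $d_\pi(\bar\delta)=J-j$. For $0\le m\le\tau$, define

$$F_m=\frac1{4\tau}\Big|\sum_{n<m}P_\pi^n\bar\delta\Big|=\frac1{4\tau}\Big|\sum_{n<m}P_\pi^n(\bar r-j)+P_\pi^mv-v\Big|.$$

The second expression shows that $F_m\le(m+3\tau)/(4\tau)\le1$. The first shows that

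$$F_0=0,\qquad F_{m+1}\le\bar g+P_\pi F_m,\qquad d_\pi(F_\tau)\ge|J-j|/4.$$

By Lemma 3,

$$\nu(F_{m+1})\le\nu(\bar g)+\big(\sqrt{\nu(F_m)}+R\big)^2.$$

Induction gives $\sqrt{\nu(F_m)}\le\sqrt{m\,\nu(\bar g)}+mR$. Also $\sqrt{\nu(\bar g)}\le\sqrt{\sum_tx_tg_t}+R$. Hence

$$\sqrt{\nu(F_\tau)}\le\tfrac12\sqrt{W\hat J(|\delta|)}+2\tau R.$$

Applying (8) to $F_\tau$ yields

$$\sqrt{|J-j|}\le\sqrt{\hat J(|\delta|)}+2(H+2\tau+1)R/\sqrt W.$$

Since $T\ge8$, we have $H\ge3\tau\ge2\tau+1$, and (3) follows. ∎

### 8.4 Proof of Theorem 2

Write $G=G^*+L$, where $G^*$ is computed with $\overleftarrow\mu^*$ and $L=\sum_t\log(\overleftarrow\mu^*/\overleftarrow\mu)(\ell_t|s_{t+1})$. Lemma 1 telescopes to

$$G^*\le\sum_t\log\frac1{P(s_{t+1}|s_t,a_t)}+\log\frac1{d_\mu(s_0)}.$$

The right side is nonnegative and has mean at most $T\eta+\log S$.

A stationary trajectory has probability $d_\mu(s_T)\prod_t\overleftarrow\mu^*(\ell_t|s_{t+1})$, and it is determined by $s_T$ and its labels. Summing over trajectories backward gives $\mathbb Ee^{-L}\le1$. The negative part of $L$ is at most $e^{-L}$, and $\mathbb EL=Te_2$. Thus $\mathbb EL^+\le Te_2+1$, and

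$$\mathbb EG^+\le T(\eta+e_2)+\log S+1,\qquad \mathbb ED=Te_1.$$

Next, $\mathbb EW=T$. The analogue of (1) for $P_\mu$ gives $|\mathrm{Cov}(w(s_0),w(s_n))|\le B2^{-\lfloor n/t_\mu\rfloor}$, so $\mathrm{Var}\,W\le4Bt_\mu T$. For $T\ge1600Bt_\mu$, we get $W\ge T/2$ with probability at least $0.99$. Markov's inequality for $G^+$ and $D$ proves the first claim.

For the exact inputs, $e_1=e_2=0$. Given $(s,a)$, the error $\delta$ is a centered function of $s'$ with span at most $3\tau$. Comparing it with an independent copy gives

$$\mathbb E\big[|\delta|\mid s,a\big]\le3\tau\sum_{s'}P(s'|s,a)\big(1-P(s'|s,a)\big).$$

Since $1-z\le\log(1/z)$, we get $\mathbb E\sum_tx_t|\delta_t|\le3B\tau\eta T$. Another use of Markov's inequality gives $\hat J(|\delta|)\le cB\tau\eta$, which proves the second claim. ∎

### 8.5 Proofs of the Corollaries

**Corollary 1.** Each entry of the functions defining $A$ and $b$ has the form $2(h_+-h_-)$ with $h_\pm\in[0,1]$. For $\varepsilon\le1$, (2) gives $|J(h_\pm)-\hat J(h_\pm)|\le3\varepsilon$. By a union bound, every entry is estimated to within $12\varepsilon$. From

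$$\hat A(\theta^*-\hat\theta)=(\hat A-A)\theta^*+(b-\hat b)$$

we obtain $\|\theta^*-\hat\theta\|_\infty\le u(1+\|\hat\theta\|_\infty+\|\theta^*-\hat\theta\|_\infty)$. Rearranging proves the claim. ∎

**Corollary 2.** By (2) and a union bound, for all $i$,

$$J^{\pi_i}\ge L_i\ge\big(\sqrt{J^{\pi_i}}-2\varepsilon_i\big)_+^2\ge J^{\pi_i}-4\varepsilon_i.$$

The claim follows from the choice of $\hat\imath$. ∎

### 8.6 Proof of Theorem 3

**Construction.** Put $d=\lfloor\tau/40\rfloor$ and $n=6d$. Take a hub and $m$ chains with positions $1,\dots,n$, where $m$ is even and $S/(2n)\le m\le(S-1)/n$. Stepping off either end of a chain leads to the hub. Let $0<\theta\le0.1$ and $0\le\kappa\le1/n$, and put $p=\theta/(n(1-\theta))\le1/n$.

- At the hub, the target leaves with probability $p$, to position 1 of a uniformly drawn chain. The behavior leaves with probability $(1-\kappa)p$, to a uniformly drawn end of a uniformly drawn chain. Otherwise they stay.
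- In a chain, the target steps right. The behavior steps left or right with probability $(1-\kappa)/2$ each, and jumps with probability $\kappa$.
- A jump moves to a uniformly drawn chain and preserves the offset within a half. The environment chooses the half.

All choices except the half are part of the action, and $\rho_t\le2/(1-\kappa)\le3$.

In $M_0$ the half is chosen by a fair coin and all rewards are zero. In $M_\xi$, the vector $\xi$ assigns a landing half to each chain, with exactly $m/2$ chains of each kind. The middle $d$ positions of the other half have reward 1.

The position process, which forgets the chain index, has the same law in all these MDPs. Under either policy, its stationary mass is $1-\theta$ at the hub and $\theta/n$ at each position. The chain index is uniform under both policies in $M_0$, and under the target in $M_\xi$. Thus $M_0$ has $\rho_d\equiv1$, $J=0$ and $\eta=\theta\kappa\log2$, while $M_\xi$ has $J=\theta/6$.

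**Mixing.** By stationarity, a process started at the hub is there at any given time with probability at least $1-\theta/(1-\theta)\ge8/9$. The target reaches the hub within $n$ steps, so its mixing time is at most $n\le\tau$.

The behavior's position process is reversible. Give each position weight 1, so that the path edges have conductance at least $1/3$. The Green function $\mathcal G$ of the process killed at the hub is symmetric, and $\mathcal G(x,x)$ equals the effective resistance from $x$ to the hub (Levin and Peres, 2017, Chapter 9). Hence $\mathcal G(x,y)\le\mathcal G(x,x)\le3n$, and the expected hitting time is at most $3n^2$. From any start, the process is at the hub at time $30n^2$ with probability at least $0.9\cdot8/9$. So $t_\mu\le30n^2\le\tau^2$.

Draw $\xi$ uniformly. For each of two parameter choices, we show that the data under $M_0$ and under this mixture are within total variation $0.2$.

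**First choice.** If $\eta_0>0$, take $\kappa=(3\log S/d)^2$ and $\theta=\min(0.1,\eta_0/\kappa)$. For large $c_0$ we have $\kappa\le1/n$.

Consider the chain indices drawn during the trajectory, together with the last one drawn before time 0. Each step makes a draw with conditional probability at most $1/n$, so the expected number of pairs of draws is at most $T/n+T^2/(2n^2)$. Given the positions and action types, two draws coincide with probability at most $2/m$ in either model. A coincidence therefore has probability at most $4/\sqrt S+2/n$.

Without a coincidence, the indices form a uniformly random sequence of distinct values in both models, by symmetry. So the laws of the states and actions differ by at most $8/\sqrt S+4/n$.

To occupy a rewarded state at a given time, the walk must have moved a distance of at least $d$ since the last draw. Summing over the number $u$ of steps since that draw, and using Hoeffding's inequality, bounds this probability by

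$$\sum_{u\ge1}2e^{-\kappa u-d^2/(2u)}\le\frac4\kappa e^{-d\sqrt\kappa}\le S^{-2}.$$

Here we used $\kappa u/2+d^2/(2u)\ge d\sqrt\kappa$. A reward is thus observed with probability at most $T/S^2$. For large $c_0$, the total distance is below $0.2$.

**Second choice.** Take $\kappa=0$ and $\theta=\min(0.1,d^2/(10T))$. Now only the rewards differ. By gambler's ruin, an excursion from the hub reaches a rewarded position with probability at most $1/(d+1)$. A reward is therefore observed with probability at most $\theta+Tp/(d+1)<0.2$.

**Conclusion.** Under the mixture, a valid interval contains $\theta/6$ with probability at least $0.9$. Under $M_0$ it therefore contains $\theta/6$ with probability at least $0.7$, and contains $0$ with probability at least $0.9$. Its length is at least $\theta/6$ with probability at least $0.6$. Taking the choice with the larger $\theta$ proves the theorem. ∎

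### 8.7 Proof of Theorem 4

Collect two batches of transitions with independent Poisson$(n)$ sizes, skipping $t_\mu\lceil\log_2(200n)\rceil$ steps before each transition. Except with probability $0.01$, these can be coupled with independent stationary transitions. We analyze the independent model.

Let $N_s$ count the arrivals at $s$ in the first batch, and let $X_s$ be the sum of their errors $\rho_tw(s_t)-w(s_{t+1})$. Define $N'_s$ and $X'_s$ from the second batch. These variables are independent across states and batches. Put

$$u=(wd_\mu)P_\pi-wd_\mu,\qquad \chi=\sum_s\frac{u(s)^2}{p(s)},\qquad \Lambda^2=\sum_s\frac{d_\mu(s)^2}{p(s)^2}.$$

Then $\mathbb EX_s=nu(s)$ and $\mathrm{Var}\,X_s\le nB^2d_\mu(s)$. The statistics

$$Z=\sum_s\frac{X_sX'_s}{n^2p(s)},\qquad \hat\Lambda^2=\sum_s\frac{N_sN'_s}{n^2p(s)^2}$$

are unbiased for $\chi$ and $\Lambda^2$. Write $a=B^2\Lambda/n$ and $b=2S/n$. Using $d_\mu/p\le\Lambda$ and $1/(np)\le b$,

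$$\mathrm{Var}\,Z\le a^2+2a\chi,\qquad \mathrm{Var}\,\hat\Lambda^2\le\Lambda^2(b^2+2b\Lambda).$$

By Chebyshev's inequality, with probability at least $0.98$,

$$|Z-\chi|\le\chi/2+110a,\qquad |\hat\Lambda^2-\Lambda^2|\le\Lambda(\Lambda/2+110b).$$

On this event $\Lambda\le2\hat\Lambda+220b$. Consequently

$$\chi\le\hat\chi:=2Z^++220B^2(2\hat\Lambda+220b)/n.$$

The measure $u$ has total mass zero, so $\|uP_\pi^i\|_1\le2^{-\lfloor i/\tau\rfloor}\|u\|_1$. Telescoping and the Cauchy–Schwarz inequality give

$$\|wd_\mu-(\mathbb E_\mu w)d_\pi\|_1\le2\tau\|u\|_1\le2\tau\sqrt\chi.$$

If $w=\rho_d$ and $d_\mu\le Kp$, then $\chi=0$ and $\Lambda\le K\sqrt S$. Since $b\le2\sqrt S$, the same event gives $\hat\chi\le cKB^2\sqrt S/n$. ∎

### 8.8 Proof of Theorem 5

**Construction.** Put $k=\lceil8\log S\rceil$ and $m=\lfloor(S-2)/(2k^2)\rfloor$. There is a start state, a goal state, and $k$ stages of $k$ layers each. A layer has $m$ blocks, and a block has two states, named $g=\pm1$. Each block has a secret sign $\xi$, and the *hidden bit* of a state is $z=g\xi$. A further sign $\omega$ completes the description of the MDP.

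An action consists of a type, a uniform index $i\in\{1,\dots,m\}$ and a uniform sign $g'$. Both policies choose the type *restart* with probability $k^{-2}$. Otherwise the target chooses *keep*, and the behavior chooses *keep* or *scramble* with equal probability.

A restart leads to the start. The other types act as follows, always using block $i$ of the layer entered:

- From the start, enter layer 1 of stage 1 with $z=\omega$.
- From a layer below $k$, enter the next layer. Keep preserves $z$, and scramble sets $g=g'$.
- From layer $k$, return to the start if $z=-1$. If $z=1$, enter layer 1 of the next stage with $z=\omega$, or the goal after the last stage.
- From the goal, stay there.

The reward is 1 at the goal when $\omega=1$, and zero otherwise. The dynamics are deterministic, and restarts bound both mixing times by $k^2$. If $\omega=1$, then $J=(1-k^{-2})^{k^2+1}\ge1/4$.

Our family consists of the MDPs with $\omega=-1$. In these, the target visits only the start and stage 1. Per excursion from the start, it visits each state at most twice as often as the behavior in expectation. The behavior passes each stage with probability at most $1/2$, and reaches the goal with probability at most $2^{-k}$. Its expected excursion is therefore at most twice as long as the target's. Hence $\rho_d\le4$.

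**A typical event.** Draw the signs $\xi$ independently and uniformly. Give the procedure, in addition, the trajectory since the last restart before time 0. Put $T'=T+10k^2$, which is at most $m/4$ for small $c$ and large $S$.

Form a graph on the blocks, with an edge for each observed keep step within a stage. Call the data *typical* if:

1. the added prefix has length at most $10k^2$;
2. the goal is not visited;
3. no component contains blocks of both layer 1 and layer $k$.

The first condition fails with probability at most $e^{-10}$. For either $\omega$, the behavior passes a stage with conditional probability at most $3/4$. So the second condition adds failure probability at most $T'(3/4)^k$.

If the third condition fails, there is a path of $k-1$ edges through distinct blocks. Its edges are distinct time steps, all of type keep, which has probability at most $2^{-(k-1)}$. There are at most $2T'$ choices of an oriented first edge.

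Each later edge either continues from the same visit, in at most one way, or starts from another visit to the same block. The second option has at most $2T'$ choices and requires two drawn indices to agree. These agreements involve disjoint pairs of times, because the blocks are distinct. Each has probability $1/m$, independently of the others and of the action types. The failure probability is therefore at most

$$2T'\,2^{-(k-1)}(1+2T'/m)^{k-2}\le2T'(3/4)^{k-1}.$$

For large $S$, the data are typical with probability at least $0.9$ under either $\omega$.

**Symmetry.** The probability of any particular data is a factor independent of $(\omega,\xi)$, multiplied by the indicator of three kinds of constraints:

- An arrival in layer 1 requires $g\xi=\omega$.
- A keep edge requires equal values of $g\xi$ at its two ends.
- A departure from layer $k$, other than by a restart, fixes $g\xi$.

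For typical data, flip $\omega$, and flip $\xi$ on every component that meets layer 1. This preserves all three kinds of constraints, since those components do not meet layer $k$. All observed rewards are zero in both cases. So, after averaging over $\xi$, typical data have the same probability under $\omega=1$ and $\omega=-1$.

The two mixtures are therefore within total variation $0.1$. Under the mixture with $\omega=-1$, a valid interval contains both $0$ and a number at least $1/4$ with probability at least $0.7$. The same must hold for some member of the family. ∎
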